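# Strategy-Proof House-Swapping in Large Markets with Objective Indifferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all houses are distinct, Top Trading Cycles (TTC) is the only strategy-proof, Pareto efficient and individually rational way to swap them. We ask what these axioms allow when there are many copies of each of $m$ house types. Fix $m$, and draw endowments and rankings independently across agents from a distribution outside a closed null set. We characterize the large-market limits of all mechanisms, possibly random, that satisfy the axioms exactly in every finite market. The limits include every ordinally efficient, individually rational assignment in which owners of the same type do not envy one another. Deterministic mechanisms already attain a polytope of dimension $(m-1)(m-2)/2$, of which TTC is one point. For some distributions they move nearly $m/2$ times as many agents as TTC.

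## 1 Introduction

In the market of Shapley and Scarf (1974), each agent owns one house and ranks all of them. With distinct houses and strict rankings, the design problem has a single answer. Ma (1994) shows that TTC is the only strategy-proof, Pareto efficient and individually rational mechanism. Donthu et al. (2025) show that lotteries add nothing.

Sandholtz and Tai (2023) study markets with objective indifferences, where houses come in types and agents care only about the type. They show how to find the strict core, which is either a single allocation or empty. Sandholtz and Tai (2026) show that TTC with fixed tie-breaking is efficient and group strategy-proof in these markets, and leave its characterization open. Klaus (2026) shows that Ma's theorem fails, by changing which of three identical agents trade at one profile. This leaves open whether the axioms allow anything that differs from TTC in the aggregate.

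Without endowments, there is little such freedom. All efficient, group strategy-proof mechanisms give the same lottery once the agents' roles are randomized (Bade, 2020), even with copies (Basteck, 2025). Liu and Pycia (2016) prove a related equivalence in large markets. Continuum models with observable classes of agents offer more choices (Ashlagi and Shi, 2016). But the usual ways of bringing continuum outcomes to finite markets give up exact incentives (Azevedo and Budish, 2019; Yu and Zhang, 2020) or exact efficiency (Hashimoto, 2018).

We keep all three axioms exact and determine what they allow in generic large markets with a fixed number of types. A limit assignment is attainable by a random mechanism if and only if it meets three conditions. It must be a mixture of efficient, individually rational assignments. It must be envy-free among owners of the same type. And it must respect certain guarantees, which we call self-enforcing floors. Floors are what survives of Ma's theorem, and efficient assignments that meet the first two conditions respect them automatically. So copies give the designer a real choice over who gains from trade and how much trade occurs.

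We also show what restores uniqueness. In any finite market, TTC is the only deterministic, efficient and individually rational mechanism that is group strategy-proof and respects a given seniority order among the owners of each type.

## 2 Model

Fix a set $H=\{1,\dots,m\}$ of house types, with $m\ge2$. An agent's **characteristic** is a pair $\theta=(e,\succ)$, where $e$ is the type he owns and $\succ$ is a strict ranking of $H$. Let $\Theta$ be the set of characteristics, and let $B_\theta(M)$ be $\theta$'s favorite type in $M\subseteq H$. Endowments are public, and rankings are reported.

A **market** is a list $R=(\theta_1,\dots,\theta_n)$, with empirical distribution $\pi_R$. An **allocation** gives each agent a type, so that each type goes to as many agents as own it. A **mechanism** selects a lottery over allocations for every market.

**Definition 1.** A mechanism is **admissible** if, in every market:

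1. every allocation it draws is individually rational (IR) and Pareto efficient;
2. each agent's lottery when he reports truthfully stochastically dominates his lottery under any other report.

A **plan** $x$ gives each $\theta$ a lottery $x(\theta)$ over $H$. Its support is a set of pairs $(\theta,h)$, which we call **entries**. Given a distribution $\pi$ on $\Theta$, let $q_h$ be the mass of $h$-owners. For any $v:\Theta\to\mathbb R^H$, write $\bar v=\sum_\theta\pi(\theta)v(\theta)$. Characteristics of mass zero are ignored.

For a linear order $\sigma$ on $H$, let $C_\sigma$ contain the entries $(\theta,h)$ such that every type $\theta$ prefers to $h$ comes before $h$ in $\sigma$. A plan $x$ is:

- **feasible** if $\bar x=q$;
- **IR** if it gives no one a type worse than his own;
- **envy-free** if $x(e,\succ)$ stochastically dominates $x(e,\succ')$ under $\succ$, for all $e,\succ,\succ'$;
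- **efficient** if it is feasible and supported on some $C_\sigma$.

The last condition is ordinal efficiency (Bogomolnaia and Moulin, 2001). Likewise, an allocation is Pareto efficient exactly when its entries lie in some $C_\sigma$. By the Birkhoff–von Neumann theorem, any mixture of efficient IR plans at $\pi_R$ is realized by a lottery over Pareto efficient IR allocations of $R$.

A **tail** of $\sigma$ consists of one type and all types after it. Every choice from a tail is an entry of $C_\sigma$. A **budget plan** with order $\sigma$ is a feasible plan in which each $e$-owner picks his favorite type from a random tail containing $e$, whose law depends only on $e$. One can read $\sigma$ as listing the types by falling price. Each agent draws a budget worth at least his own house. Budget plans are IR, envy-free and efficient.

**Definition 2.** Let $\pi$ have full support, and draw $n$ characteristics independently from it. Let $x^n(\theta)$ be the expected lottery of a uniformly chosen agent, given that his characteristic is $\theta$. The mechanism **attains** $x$ at $\pi$ if $x^n\to x$.

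**Definition 3.** A **floor** $g$ assigns each $\theta=(e,\succ)$ a type $g(\theta)\succsim e$. Let $U(\theta)=\{h:h\succsim g(\theta)\}$. A plan **respects** $g$ if it gives each $\theta$ only types in $U(\theta)$.

If $g(\theta)\neq e$, the **truncated ranking** of $\theta$ moves $e$ to just below $g(\theta)$, and we call $(\theta,e)$ a **default entry**. Otherwise the ranking is unchanged. The floor is **self-enforcing** at $\pi$ if no plan that is efficient and IR for the truncated rankings uses a default entry.

## 3 Large Markets

This section collects three tools. The first is a version of the continuum description of TTC in Leshno and Lo (2021). The second is Hall's theorem with slack. The third follows McLennan (2002).

Put the owners of each type in a queue. In **TTC**, each remaining type points to the head of its queue, and he points to his favorite remaining type. One cycle trades and leaves, and the process repeats. For fixed queues, TTC is IR, Pareto efficient and group strategy-proof (Sandholtz and Tai, 2026). In particular, each agent gets his favorite type from a menu that does not depend on his report.

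For $\pi$ with full support, the continuum version starts with $H_1=H$ and $q^1=q$. At stage $r$, let $P^r_{eh}$ be the fraction of $e$-owners whose favorite in $H_r$ is $h$, for $e,h\in H_r$. This positive stochastic matrix has a unique stationary distribution $\nu^r$, which is positive. Set
$$s_r=\min_{e\in H_r}q^r_e/\nu^r_e,\qquad q^{r+1}=q^r-s_r\nu^r,$$
and remove a minimizing type to obtain $H_{r+1}$. The order of removal is the **TTC order**. Labeling types in this order gives $H_r=\{r,\dots,m\}$. The **TTC plan** $t=t(\pi)$ is the budget plan that gives an $e$-owner the menu $H_r$ with probability $w_{er}=s_r\nu^r_e/q_e$, for $r\le e$.

Call $\pi$ **generic** if the minimizer is unique at every stage and $\pi(A)\ne\pi(A')$ for all distinct $A,A'\subseteq\Theta$. Then every $w_{er}$ is positive. Given the distribution of rankings within each endowment, a tie between minimizers is a nontrivial homogeneous linear equation in $q$. So the generic distributions form an open set of full measure.

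A **cell** is a class of generic distributions that share the TTC order and the signs of all differences $\pi(A)-\pi(A')$. There are finitely many cells, and each is open. In Lemmas 1 and 2, $V$ is a compact subset of one cell, with types labeled in its TTC order.

A market with queues is **$\eta$-close** to $\pi$ if two conditions hold for each $e$. The $e$-queue has length $nq_e\pm\eta n$. In each of its initial segments, of length $\ell$ say, each ranking $\succ$ occurs $\ell\,\pi(\succ\mid e)\pm\eta n$ times.

**Lemma 1.** *For small $\eta$, uniformly over $\pi\in V$, TTC exhausts the types of any $\eta$-close market in the order $1,\dots,m$. The number of $e$-owners who leave while the remaining types are $H_r$ is $nq_ew_{er}+O(\eta n)$.*

*Proof.* Suppose stage $r$ begins with $nq^r_e+O(\eta n)$ owners of each $e\in H_r$. Let $k_e$ count those who leave up to the next exhaustion. They are consecutive in their queues and trade among themselves, so $kP^r=k+O(\eta n)$. Hence $k=s\nu^r+O(\eta n)$ for some scalar $s$. No $k_e$ exceeds the number of remaining $e$-owners, and some $k_e$ equals it. Thus $s=ns_r+O(\eta n)$. Since the minimizer is unique, only type $r$ is exhausted. ∎

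Call a set $S$ of entries **viable** if it contains every top entry $(\theta,B_\theta(H))$ and some feasible plan is supported on it.

**Lemma 2.** *Viability depends only on the cell. There is $c>0$ such that, for every viable $S$ and $\pi\in V$:*

1. *for any entry $(\theta,h)$, some feasible plan supported on $S\cup\{(\theta,h)\}$ gives that entry probability at least $c$;*
2. *if $y$ is feasible at $\pi$ and supported on $S$, and $\pi'\in V$, then some plan within $O(\|\pi'-\pi\|)$ of $y$ is feasible at $\pi'$ and supported on $S$.*

*Proof.* For $W\subseteq H$, let $A(W)$ contain the characteristics whose entries in $S$ all lie in $W$. By Hall's theorem, $S$ supports a feasible plan exactly when $\pi(A(W))\le q(W)$ for all $W$. If $W$ is nonempty and proper, some characteristic owning a type in $W$ has its top outside $W$. So $A(W)$ is not the set of $W$-owners, and genericity rules out equality. These inequalities therefore hold or fail throughout the cell, and hold with uniform slack on $V$ when $S$ is viable.

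Consequently, any demands and supplies with equal totals, close enough to $\pi$ and $q$, can be matched along $S$. For part 1, match mass $c$ of $\theta$ to $h$ first. For part 2, it suffices to take $\pi'$ near $\pi$. Keep a fraction $1-\zeta$ of the matching $y$, where $\zeta$ is a large fixed multiple of $\|\pi'-\pi\|$. The remaining population, rescaled, is $\pi+(\pi'-\pi)/\zeta$, which can be matched. ∎

The next lemma holds for any assignment of rankings to the characteristics, including truncated rankings.

**Lemma 3.** *Let $\pi$ have full support.*

1. *Given $\sigma$, let $p(h)$ be minus the position of $h$ in $\sigma$. Some utilities $u$ represent the rankings and satisfy $u(\theta,h)\le p(h)$, with equality exactly on $C_\sigma$.*
2. *Suppose $z$ maximizes total utility among feasible IR plans, for some representing $u$. There are prices $p'$ such that $z$ gives each $\theta$ only types maximizing $u(\theta,h)-p'(h)$ over $h\succsim e$. Moreover, $z$ is supported on $C_{\sigma'}$ for any order $\sigma'$ by weakly falling $p'$.*
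3. *The set of efficient IR plans is connected.*

*Proof.* For part 1, go down $\theta$'s ranking. Set $u(\theta,h)=p(h)$ at each new lowest price, and otherwise lower the previous utility by $1/m$. Part 2 is linear programming duality, together with the fact that a type preferred to an assigned type must cost strictly more.

By part 1, a feasible plan on $C_\sigma$ reaches the upper bound $\sum_hq_hp(h)$ on total utility. So the efficient IR plans are exactly the maximizers, as $u$ ranges over the convex set of representing utilities. The maximizer correspondence is upper hemicontinuous with nonempty convex values, so its range is connected. ∎

## 4 Results

Our mechanisms add a correction to the assignment probabilities of TTC. Fix a cell and label the types in its TTC order. For $r<m$, define $a^r(\theta)\in\mathbb R^H$ to be zero unless $\theta$ owns $m$ and $B_\theta(H_r)=r$, in which case
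$$a^r(\theta)=\mathbf 1_r-\mathbf 1_{B_\theta(H_{r+1})}.$$
This is the effect of enlarging an $m$-owner's menu from $H_{r+1}$ to $H_r$.

When taking determinants, we identify a vector whose coordinates sum to zero with its first $m-1$ coordinates. Any matrix with rows $a^1(\theta_1),\dots,a^{m-1}(\theta_{m-1})$ is triangular, with determinant $0$ or $1$. Let $\kappa(\pi)=\det(\bar a^1,\dots,\bar a^{m-1})$, which is positive on the cell.

The algorithm takes a continuous map $\pi\mapsto d(\pi)$ that vanishes outside a compact subset of the cell. Here $d(\pi)(\theta)\in\mathbb R^H$ is the desired change in $\theta$'s lottery, and its coordinates sum to zero.

**Algorithm 1.** *Corrected Top Trading Cycles*

*Step 1.* Let $T_i$ be agent $i$'s lottery under TTC with uniformly random queues.

*Step 2.* For each ordered list $J=(j_0,\dots,j_{m-1})$ of distinct agents, let $\pi_J$ be the empirical distribution of the agents **outside** $J$. Set
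$$v_0=\frac{d(\pi_J)(\theta_{j_0})}{\kappa(\pi_J)},\qquad v_r=a^r(\theta_{j_r})\quad(1\le r<m),\qquad \Delta_k=(-1)^k\det(v_l)_{l\ne k}.$$
If $\kappa(\pi_J)=0$, take $v_0=0$.

*Step 3.* With $N=(n-1)!/(n-m)!$, set
$$D_i=\frac1N\sum_{k=0}^{m-1}\ \sum_{J:\,j_k=i}\Delta_kv_k,\qquad X_i=T_i+D_i.$$

*Step 4.* Draw from a lottery over Pareto efficient IR allocations with probabilities $X$. We will choose $d$ so that such a lottery exists for large $n$.

*Remark 1.* Any $m$ vectors in $\mathbb R^{m-1}$ satisfy $\sum_k\Delta_kv_k=0$, by Cramer's rule. Hence $\sum_iD_i=0$, and supply equals demand exactly.

*Remark 2.* The coefficient $\Delta_k$ does not depend on the report of $j_k$, and $\Delta_0\ge0$. So
$$D_i=\sum_{J:\,j_0=i}\alpha_J\,d(\pi_J)(\theta_i)+\sum_{r<m}\gamma_{ir}\,a^r(\theta_i),\tag{1}$$
where $\alpha_J=\Delta_0/(N\kappa(\pi_J))\ge0$, and $\alpha_J,\pi_J,\gamma_{ir}$ depend only on the other agents.

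Let $Q(\pi)$ be the set of envy-free plans that are mixtures of efficient IR plans and respect every floor that is self-enforcing at $\pi$.

**Theorem 1.** *Let $\pi$ be generic.*

1. *A plan is attained at $\pi$ by an admissible mechanism if and only if it lies in $Q(\pi)$.*
2. *Let $x(\pi')\in Q(\pi')$ be continuous on an open set of generic distributions. A single admissible mechanism attains $x(\pi')$ at every $\pi'$ in that set.*
3. *The efficient, IR, envy-free plans are exactly the budget plans, and all of them lie in $Q(\pi)$.*
4. *The budget plans with the TTC order form a polytope of dimension $(m-1)(m-2)/2$, with $t$ in its relative interior. Each is attained at $\pi$ by a deterministic admissible mechanism.*

*Remark 3.* Take any linear objective, such as average rank or the mass of agents who move. Since $Q$ is semialgebraic, a maximizer can be selected that is continuous on an open set of full measure. By Claim 2, one admissible mechanism is asymptotically optimal at almost every $\pi$, without knowing $\pi$.

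Two examples illustrate the theorem.

**Example 1.** A share $\alpha$ of the agents own type $1$ and rank $m$ first. Everyone else ranks $1\succ2\succ\dots\succ m$, and $q_e>\alpha$ for $e\ge2$.

Under TTC, the owners of type $1$ swap with owners of type $m$, and a mass $2\alpha$ moves. Instead, give each $e$-owner with $e\ge2$ the menu $H_{e-1}$ with probability $\alpha/q_e$, and $H_e$ otherwise. Owners of type $1$ get the menu $H$. Each vacancy now passes down the whole ladder, and a mass $m\alpha$ moves.

Now perturb the distribution slightly to a generic one. A TTC cycle containing only the original characteristics is a self-loop or a swap with a $1$-owner. Every other cycle has at most $m$ members. So TTC still moves about $2\alpha$, and its order is $1,\dots,m$. The $m-1$ menu probabilities solve a nonsingular linear system, so a nearby budget plan exists. By Claim 4, a deterministic admissible mechanism moves nearly $m/2$ times as many agents as TTC.

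No IR allocation can move more than $m$ times as many agents as TTC. Its movers split into cycles of at most $m$ agents, and efficiency of TTC requires each cycle to contain an agent whom TTC moves.

**Example 2.** Floors can exclude an envy-free mixture of efficient allocations. Consider this market.

| Owned type | Agents and rankings |
|---|---|
| $a$ | five with $b\succ z\succ a$, five with $c\succ z\succ a$ |
| $b$ | six with $a\succ b$ |
| $c$ | six with $a\succ c$ |
| $z$ | two with $b\succ z$, two with $c\succ z$ |

Give $a$ to all $b$-owners and four $c$-owners. Give $b$ to the five $a$-owners and one of the $z$-owners who want it. Give $c$ to four other $a$-owners and $z$ to the last. Everyone else stays. This allocation is Pareto efficient and IR. An even mixture with its mirror image, treating identical agents alike, is envy-free.

But the floor that gives each $a$-owner his first choice, and everyone else his endowment, is self-enforcing. After truncation, only $z$-owners accept $z$, so they stay. Then some $b$-owner and some $c$-owner must stay, and any $a$-owner who stayed could swap with one of them. By Lemma 4 below, no admissible mechanism selects the mixture in this market or any replica of it.

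Our second result applies to every finite market. A deterministic mechanism **respects the queues** if no agent envies an agent behind him in the same queue. It is **group strategy-proof** if no coalition can misreport so that all its members weakly gain and one strictly gains.

**Theorem 2.** *Fix the agents, endowments and queues. TTC is the only deterministic mechanism that is IR, Pareto efficient, group strategy-proof and respects the queues.*

### 4.1 Proof of Theorem 1

The proof rests on two ideas. First, Algorithm 1 lets us change menus while keeping supply and incentives exact. Second, we can introduce new entries gradually, with each group used much less often than the one before, and so preserve efficiency. The entries that cannot be introduced in this way turn out to be excluded by a self-enforcing floor.

We begin with the truncation argument of Ma (1994) and Sönmez (1999), adapted to floors.

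**Lemma 4.** *If $g$ is self-enforcing at $\pi_R$, every admissible mechanism gives each agent $i$ of $R$ a type in $U(\theta_i)$ with probability one.*

*Proof.* Let the agents in a set $I'$ report truthfully and the others report truncated rankings. We prove the conclusion for all these profiles by induction on $|I'|$. An agent $i\in I'$ could secure $U(\theta_i)$ by truncating, so he secures it by telling the truth. Truncation does not change which types he prefers to a member of $U(\theta_i)$. Hence every allocation drawn is IR and Pareto efficient for the fully truncated profile. Averaging it over agents with the same characteristic gives an efficient IR plan for the truncated rankings. That plan uses no default entry. ∎

Let $C^g_\sigma$ be the analogue of $C_\sigma$ for the truncated rankings, restricted to IR entries. It consists of the entries of $C_\sigma$ with $h\in U(\theta)$, and the default entries $(\theta,e)$ for which all of $U(\theta)$ precedes $e$. By Lemma 2, at a generic distribution,
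$$g\text{ is self-enforcing}\iff\text{no viable }C^g_\sigma\text{ contains a default entry}.\tag{2}$$
In particular, this property depends only on the cell.

***Proof of Claim 1, necessity.*** Each $x^n$ is envy-free, by strategy-proofness and the independence of the draws. With probability tending to one, $\pi_R$ lies in the cell of $\pi$. The average lotteries of the characteristics then form a mixture of efficient IR plans at $\pi_R$. By Lemma 4, this mixture respects every floor that is self-enforcing at $\pi$.

There are finitely many orders, so limits of such mixtures as $\pi_R\to\pi$ are mixtures of the same kind at $\pi$. These form a compact convex set. Taking expectations shows that every limit point of $x^n$ lies in $Q(\pi)$. ∎

For the converse, fix a cell and label the types in its TTC order. Let $S_0$ be the support of $t$. Given $S_k$, call an order $\sigma$ **reached** if $C_\sigma\cap S_k$ is viable. Call a menu $M\ni e$ **available to $e$** if, for every $\theta$ owning $e$, the entry $(\theta,B_\theta(M))$ lies in $C_\sigma$ for some reached $\sigma$. The order may depend on $\theta$.

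Let $b^{k+1}$ be the plan in which each $e$-owner picks from a uniformly drawn available menu, and let $S_{k+1}$ be its support. The TTC order is reached at the start, so $S_0\subseteq S_1\subseteq\cdots$. Choose $L\ge1$ with $S_L=S_{L+1}$, and call this set $S^*$. All its entries are IR.

**Lemma 5.** *Every plan in $Q(\pi)$ is supported on $S^*$.*

*Proof.* Use "reached" and "available" relative to $S^*$. Let $g(\theta)$ be $\theta$'s worst type in $S^*$. We first show that $C^g_\sigma\subseteq S^*$ for every reached $\sigma$. Write $M_h$ for the tail of $\sigma$ starting at $h$, and let $\theta$ own $e$.

The menu $M_e$ is available to $e$, so $B_\theta(M_e)\in U(\theta)$. This type does not precede $e$. Hence $C^g_\sigma$ contains no default entry.

Next let $(\theta,h)\in C_\sigma$ with $h\succsim g(\theta)$. We have $g(\theta)=B_\theta(M)$ for some available $M$. The menu $M\cup M_h$ is also available, since every choice from it is a choice from $M$ or from $M_h$. From this menu $\theta$ picks $h$, so $(\theta,h)\in S^*$.

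Let $F_\sigma$ be the closed set of feasible plans supported on $C^g_\sigma$. Suppose $\sigma$ is reached and $F_\sigma$ meets $F_{\sigma'}$. A common plan is supported on $S^*\cap C_{\sigma'}$, so $\sigma'$ is reached. The set for the TTC order contains $t$, and the union of all the $F_\sigma$ is connected by Lemma 3. Therefore every $\sigma$ with $F_\sigma\ne\emptyset$ is reached.

By (2), $g$ is self-enforcing. A plan in $Q(\pi)$ thus respects $g$, and so does each efficient plan in the mixture that forms it. Each of these lies in some $F_\sigma$ and is supported on $S^*$. ∎

***Proof of Claim 2 and of sufficiency in Claim 1.*** Let $K$ be a compact set of generic distributions, let $x(\pi)\in Q(\pi)$ be continuous on $K$, and let $0<\varepsilon<1$. For large $n$, we construct an admissible mechanism whose lotteries are within $O(\varepsilon)$ of $x(\pi)$ whenever $\pi_R$ is within a fixed small distance of $\pi\in K$.

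This suffices. Take $K=\{\pi\}$ for Claim 1, or compact sets exhausting the open set for Claim 2. Let $\varepsilon\to0$, passing from one construction to the next slowly enough as $n$ grows. Use TTC in small markets.

We may assume $K$ lies in one cell. Corrections for different cells are active in regions a positive distance apart, so they can be added.

**Choosing the correction.** Let $V$ be a compact neighborhood of $K$ in the cell. Using Lemma 5, extend $x$ continuously to $V$, with values among the envy-free plans supported on $S^*$. This can be done by Tietze's theorem followed by projection onto that polytope.

For $v:\Theta\to\mathbb R^H$ with zero-sum values, let
$$\Lambda v=v+\sum_{r<m}\gamma_r(v)\,a^r,$$
where the $\gamma_r(v)$ are the unique numbers that make the mean zero. They are linear in $v$ and continuous in $\pi\in V$, since $\kappa>0$.

Call $S_0$ layer $0$ and $S_k\setminus S_{k-1}$ layer $k$. Let $\Gamma=m|\Theta|/c$, with $c$ from Lemma 2. Let $\omega$ be half the least value of any $w_{er}$ on $V$. Choose $\varepsilon_1,\dots,\varepsilon_L>0$ successively so small that, for all $\pi\in V$ and $\lambda_1,\dots,\lambda_L\in[0,1]$, the function
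$$y=t+\Lambda\Big(\sum_k\varepsilon_k\lambda_k(b^k-t)\Big)$$
has two properties.

- **(A)** It equals $\sum_k\varepsilon_k\lambda_kb^k$ plus a combination of TTC menus, each with weight at least $\omega$.
- **(B)** If $0\le k\le L$ and $\lambda_1=\dots=\lambda_k=1$, each entry in layer $k$ exceeds both zero and $\Gamma$ times every entry in higher layers, by a fixed positive margin.

For (B), note that entries in layer $0$ are at least $\omega$. Those in layer $k\ge1$ lie between $2^{-m}\varepsilon_k\lambda_k$ and $\sum_{j\ge k}\varepsilon_j$.

Now let $\lambda_1,\dots,\lambda_L,\lambda$ be continuous functions of $\pi$ with values in $[0,1]$ and supports in the interior of $V$. Each equals $1$ on a neighborhood of the support of the next. The last equals $1$ near $K$ and vanishes farther than $\zeta$ from $K$, where $\zeta$ is small relative to all earlier constants. Put $\beta=(1-\varepsilon)\lambda$, and run Algorithm 1 with
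$$d=(1-\beta)\sum_k\varepsilon_k\lambda_k(b^k-t)+\beta(x-t).$$

**Estimates.** Write $o(1)$ for terms that vanish uniformly as $n\to\infty$, and $o_\zeta(1)$ for terms that vanish uniformly as $\zeta\to0$. We need only consider markets with $\pi_R$ within $O(1/n)$ of the support of $\lambda_1$. Elsewhere the mechanism is TTC, even after one agent deviates. Functions of $\pi$ are evaluated at $\pi_R$ unless indicated.

Up to total variation $O(1/n)$, the other members of a random list containing $i$ are independent draws from $\pi_R$. Determinants are multilinear, and $\pi_J=\pi_R+O(1/n)$. Applying Remark 1 to the vectors $\bar d/\kappa,\bar a^1,\dots,\bar a^{m-1}$ therefore gives
$$\sum_J\alpha_J=1+o(1),\qquad\gamma_{ir}=\gamma_r(d)+o(1),\qquad D_i=(\Lambda d)(\theta_i)+o(1).\tag{3}$$

By Hoeffding's (1963) inequality for sampling without replacement, random queues are $n^{-1/3}$-close to $\pi_R$ with probability $1-o(1)$. One agent's report changes the closeness by at most $1/n$. So by Lemma 1, an $e$-owner's TTC menu is $H_r$ with probability $w_{er}+o(1)$.

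On $K$, both $x$ and $t$ are feasible. Hence $\gamma_r(x-t)=o_\zeta(1)$ wherever $\beta>0$. At such points, Lemma 2 gives a mixture $\hat x$ of efficient plans supported on $S^*$ with $\hat x=x+o_\zeta(1)$. Agents with the same characteristic are treated alike, so we may view $X$ as a function on $\Theta$. Then
$$X=(1-\beta)y+\beta\hat x+o_\zeta(1)+o(1).\tag{4}$$
Near $K$ we have $\beta=1-\varepsilon$, which gives the required approximation.

**Strategy-proofness.** Fix the reports of everyone but $i$. By (1), $X_i$ as a function of $i$'s report is a fixed linear combination of choices from menus and of the envy-free plans $x(\pi_J)$. Negative terms occur only on the TTC menus $H_r$. By (A) and (3), the total weight on each of these is at least
$$(1-\beta)\omega-o_\zeta(1)-o(1).$$
This is positive, since $1-\beta\ge\varepsilon$. So all weights are nonnegative. Truthful reporting is stochastically dominant in each term, and hence in the sum.

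**Efficiency and individual rationality.** We show that $X$ is a mixture of efficient IR plans at $\pi_R$, so that Step 4 is possible.

Split $T=T'+T''$, where $T'$ comes from the queues at which the types run out one at a time in the order $1,\dots,m$. Then $T'$ is supported on $S_0$. The rest, $T''=o(1)$, is a nonnegative combination of efficient IR plans. It remains to write
$$Z=T'+D-\beta\hat x$$
as such a combination. The function $Z$ is supported on $S^*$. Its values have a common coordinate sum, and its mean is that sum times $q$. By (4), $Z=(1-\beta)y+o_\zeta(1)+o(1)$.

We claim that $Z\ge0$ and that each entry is at least $\Gamma$ times every entry in higher layers. There are two cases.

1. Suppose $\lambda$ is positive at $\pi_R$ or at some $\pi_J$. For large $n$, every $\lambda_k$ equals $1$ at $\pi_R$, and the claim follows from (B).
2. Suppose not. Then (1) shows that entries outside $S_0$ are nonnegative. Let $\ell$ be the highest layer with a nonzero entry. If $\ell\ge1$, some $\lambda_j$ with $j\ge\ell$ is positive at some $\pi_J$. So $\lambda_1=\dots=\lambda_{\ell-1}=1$ at $\pi_R$, and (B) applies to all layers below $\ell$. If $\ell=0$, apply (B) with $k=0$.

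An entry in layer $k\ge1$ belongs to some $C_\sigma$ with $C_\sigma\cap S_{k-1}$ viable. By Lemma 2, some efficient IR plan gives that entry probability at least $c$ and is otherwise supported on $S_{k-1}$.

Working down from the top layer, subtract from $Z$ the multiple of this plan that cancels each entry. An entry loses in total at most $\Gamma$ times the largest original entry in higher layers before its own turn, so it stays nonnegative. The remainder is supported on $S_0$ and is a multiple of a feasible plan. That plan is IR and efficient for the TTC order. ∎

***Proof of Claim 3.*** The first step follows the arguments of Liu and Pycia (2016) and Ashlagi and Shi (2016).

Let $x$ be efficient, IR and envy-free. Label the types so that its order is $1,\dots,m$, and fix an endowment $e$. By envy-freeness, all rankings that put a set $W$ on top give $W$ the same probability $\varphi(W)$. If the ranking starts with $\max W$, efficiency gives the rest of $W$ probability zero. So $\varphi(W)=\varphi(\{\max W\})$.

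Thus $\varphi(\{r\})=\varphi(\{1,\dots,r\})$ is nondecreasing in $r$, and it equals $1$ at $r=e$ by IR. Draw $r$ with this distribution function and offer the tail $\{r,\dots,m\}$. Every top set $W$ then receives probability $\varphi(W)$, so $x$ is a budget plan.

It remains to show that a budget plan $x$ with order $\sigma$ respects every self-enforcing floor $g$. Call $\theta$ a *violator* if $x$ sometimes gives it a type below $g(\theta)$. All of $U(\theta)$ then lies outside a tail containing $e$, so the default entry of $\theta$ is in $C^g_\sigma$.

Apply Lemma 3 to the truncated rankings. Part 1 gives $p$ and $u$ for the order $\sigma$. Part 2 gives a maximizer $z$, prices $p'$ and an order $\sigma'$ with $C^g_{\sigma'}$ viable. Let $\delta=\max_h(p'(h)-p(h))$, and let $W$ be the set of types attaining this maximum. Let $A$ contain the characteristics to which $z$ sometimes gives a type in $W$. For $\theta\in A$, the maximal surplus $u(\theta,h)-p'(h)$ over IR entries is at most $-\delta$.

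By (2), a violator $\theta$ has some $h\in U(\theta)$ that comes after $e$ in $\sigma'$. Hence
$$u(\theta,h)-p'(h)>u(\theta,e)-p'(e)=p(e)-p'(e)\ge-\delta.$$
So $A$ contains no violator.

If $\theta\in A$ and $(\theta,h)\in C^g_\sigma$, then $p(h)-p'(h)\le-\delta$, which forces $h\in W$. This applies to $\theta$'s top type and to every type that $x$ gives it. Thus $x$ places $A$ inside $W$, while $z$ fills $W$ from $A$. It follows that $\pi(A)=q(W)$.

By genericity, $A$ is the set of all characteristics that own a type in $W$. Their top types all lie in $W$, so $W=H$ and $A=\Theta$. There are no violators. ∎

***Proof of Claim 4.*** Label the types in the TTC order. A budget plan with this order is described by weights $w'_{er}$ for $r\le e$. They can be read from the lotteries of the ranking $1\succ\dots\succ m$. There are $m(m-1)/2$ free weights, and feasibility imposes $m-1$ equations, which are independent because $\kappa>0$. All weights of $t$ are positive. This gives the first statement.

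Fix target weights $w'$ and $\varepsilon>0$. As before, it suffices to approximate the target within $O(\varepsilon)$ for large $n$. Choose $\eta$, then $\rho$, then $\xi$, each sufficiently small relative to the preceding constants. Order the queues by the agents' indices. If some queue length differs from $nq_e$ by more than $\xi n$, use TTC. Otherwise define the following sets, using only queue positions.

By Lemma 1, the $e$-queue has an interval $I_{er}$ of length at least $(1-\varepsilon/2)nq_ew_{er}$ whose members pick from $H_r$ under TTC in every $\eta$-close market.

- **Marked agents.** Mark an interval of $(1-\varepsilon)nq_ew_{er}+O(1)$ agents in each $I_{er}$. Divide the marked $e$-owners into boundedly many intervals, and attach the *new menu* $H_r$ to $(1-\varepsilon)nq_ew'_{er}+O(1)$ of them, for each $r\le e$.
- **Pools.** For $r<m$, choose disjoint unmarked intervals $P^-_r\subseteq I_{mr}$ and $P^+_r\subseteq I_{m,r+1}$ of size $\lceil\rho n\rceil$. A member of $P^\pm_r$ is an *applicant* if his favorite in $H_r$ is $r$.
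- **Blocks.** Divide all agents outside the pools into $O(1/\xi)$ intervals of length at most $\xi n$. A block is *irregular* if the count of some ranking in it differs from its expectation under $\pi$ by more than $\xi^2n$.

If at most one block is irregular, the market is $\eta$-close whatever the pools report. The mechanism is as follows.

1. Run TTC. Stop if two or more blocks are irregular, or if some pool has fewer than $\sqrt\xi\,n$ applicants.
2. For each marked agent, if all blocks other than his own are regular, give him his favorite type in his new menu.
3. Take $r=1,\dots,m-1$ in turn. If type $r$ is over-assigned by $k$, move the first $k$ applicants in $P_r^-$ to their favorites in $H_{r+1}$. If it is under-assigned by $k$, give it to the first $k$ applicants in $P_r^+$.

After the second step, the total absolute imbalance is $O(\xi n)$. If no block is irregular, this holds because both $t$ and the target are feasible. If one is irregular, at most $\xi n$ agents were changed. Each move in the third step removes one unit of imbalance at $r$ and changes that of a later type by one. So the total never grows, and the pools suffice. At the end type $m$ clears too. Everyone has picked from a tail containing his own type, so the allocation is IR and Pareto efficient.

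For strategy-proofness, an unmarked agent outside the pools always gets his TTC house. A marked agent faces either TTC or his new menu, and the choice between them depends only on the others.

Now take a member of $P^\pm_r$. He cannot affect the blocks, and if two are irregular he faces TTC. Otherwise, any report that does not make him an applicant yields his reported favorite in $H_{r+1}$. All reports that do make him an applicant give the same stopping decision and the same position among applicants. They also give the same imbalance at $r$, which depends only on the agents outside the pools and on the pools of lower index. So either all these reports yield $r$, or each yields his reported favorite in $H_{r+1}$. He faces the fixed menu $H_r$ or the fixed menu $H_{r+1}$.

Finally, with probability tending to one, no block is irregular and every pool has enough applicants. All marked agents then use their new menus. ∎

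### 4.2 Proof of Theorem 2

TTC respects the queues, since an agent earlier in a queue picks from a weakly larger set. Its other properties were recalled in Section 3.

Take any mechanism with the four properties. We use two standard consequences of group strategy-proofness (Pápai, 2000; Klaus, 2026). If an agent's new report leaves his own type unchanged, it leaves the allocation unchanged. This happens in particular when he ranks no new type above his assigned type. So we may assume that types with no owners are ranked last.

We claim that if some heads of queues form a cycle of first choices, they all receive those choices. For a self-loop this is IR. Otherwise, call an agent outside the cycle *active* if he does not rank his own type first. Take a counterexample with the fewest active agents.

One at a time, let the cycle members move their own types to second place. A member who had his first choice changes nothing, and one who did not still does not get it. So we still have a counterexample. Next let each outsider rank his assigned type first and, if it differs, his own type second. The allocation $\mu$ is unchanged. By minimality, every active agent moves.

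By efficiency, some cycle member gets his first choice. Hence some member $i$ keeps his own type $e$ while his predecessor on the cycle receives $e$. Another $e$-owner $j$ must then move, say to $h$. Since $i$ heads the queue, he ranks $h$ below $e$.

Let $i$ now rank $h$ second and $e$ third. He still does not get his first choice. If he got $e$, the allocation would remain $\mu$ and he would envy $j$. So he gets $h$.

No active agent now keeps his own type, since he could then become inactive without changing the allocation, contradicting minimality. Thus all outsiders are assigned as in $\mu$. Among the other cycle members, only $i$'s predecessor accepts $e$, and he already had it. Fewer agents now receive $e$ than in $\mu$, which is impossible. This proves the claim.

Fix the reports of the first TTC cycle. The mechanism induced on the remaining agents and houses has the same four properties. Induction on $n$ completes the proof. ∎

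## 5 Conclusion

With distinct houses, strategy-proofness, efficiency and individual rationality leave the designer no choice. In generic large markets with a fixed number of types, they allow exactly the plans in $Q(\pi)$. These include every way of clearing the market with prices and random budgets that cover each agent's own house.

Our constructions are meant to establish what is possible, and the market sizes they need may be very large. The full characterization uses lotteries. For deterministic mechanisms, we have shown attainability only of the budget plans with the TTC order, by mechanisms that depend on $\pi$. It remains open which further plans deterministic mechanisms attain, and which plans can be attained under group strategy-proofness without a seniority requirement.

## References

Ashlagi, I., & Shi, P. (2016). Optimal allocation without money: An engineering approach. *Management Science*, 62.

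Azevedo, E., & Budish, E. (2019). Strategy-proofness in the large. *Review of Economic Studies*, 86.

Bade, S. (2020). Random serial dictatorship: The one and only. *Mathematics of Operations Research*, 45.

Basteck, C. (2025). An axiomatization of the random priority rule. arXiv:2506.17997.

Bogomolnaia, A., & Moulin, H. (2001). A new solution to the random assignment problem. *Journal of Economic Theory*, 100.

Donthu, S. P., Roy, S., Sadhukhan, S., & Sreedurga, G. (2025). A characterization of strategy-proof probabilistic assignment rules. arXiv:2511.04142.

Hashimoto, T. (2018). The generalized random priority mechanism with budgets. *Journal of Economic Theory*, 177.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Klaus, B. (2026). On the difficulty of characterizing top trading cycles with identical houses. arXiv:2611.03251.

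Leshno, J., & Lo, I. (2021). The cutoff structure of top trading cycles in school choice. *Review of Economic Studies*, 88.

Liu, Q., & Pycia, M. (2016). Ordinal efficiency, fairness, and incentives in large markets. Working paper.

Ma, J. (1994). Strategy-proofness and the strict core in a market with indivisibilities. *International Journal of Game Theory*, 23.

McLennan, A. (2002). Ordinal efficiency and the polyhedral separating hyperplane theorem. *Journal of Economic Theory*, 105.

Pápai, S. (2000). Strategyproof assignment by hierarchical exchange. *Econometrica*, 68.

Sandholtz, W., & Tai, A. (2023). House-swapping with objective indifferences. arXiv:2306.09529.

Sandholtz, W., & Tai, A. (2026). Shapley–Scarf markets with objective indifferences. arXiv:2503.18144.

Shapley, L., & Scarf, H. (1974). On cores and indivisibility. *Journal of Mathematical Economics*, 1.

Sönmez, T. (1999). Strategy-proofness and essentially single-valued cores. *Econometrica*, 67.

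Yu, J., & Zhang, J. (2020). Efficient and fair trading mechanisms for resource exchange in market design. arXiv:2005.06878.
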